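# On Total Dual Integrality and Combinatorial Type

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We prove that the face lattice of a rational polytope can force its minimal total dual integral system (with integral left hand sides) to be exponentially larger than its system of facets. Each polytope combinatorially dual to the cyclic $n$-polytope with $m$ vertices needs at least $(m/n)^{n/10}$ inequalities, if $m$ and $n$ are even and $m\ge 2n\ge 8$. We also give an upper bound for simple polytopes, and show that for fixed $n$ the best realization of the dual cyclic type needs $m^{\lfloor n/2\rfloor}$ inequalities, up to a factor polylogarithmic in $m$.

## 1. INTRODUCTION

Let $P$ be a polytope of full dimension in $\mathbb R^n$, where $n\ge2$ (all polytopes and systems below are rational, and $\log$ has base 2; see Grünbaum [8] for simple, neighborly and cyclic polytopes). A system $Ax\le b$ determining $P$ is *total dual integral* (*t.d.i.*) if
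$$\min\{yb\mid y\ge0,\ yA=w\} \tag{1}$$
has an integral optimum solution for every integral $w$. We always require $A$ to be integral. Giles and Pulleyblank [6] showed that such systems exist, and Schrijver [12] proved that there is a unique minimal one. Its left hand sides are the vectors in the minimal (Hilbert) bases of the normal cones at the vertices of $P$. Here the minimal basis of a pointed cone consists of those nonzero integral vectors in it which are not the sum of two such vectors. We write $\sigma(P)$ for the number of inequalities in this system.

So $P$ has two canonical descriptions, by its facets and by its minimal t.d.i. system. The size of the first is read off from the face lattice, while the size of the second depends on the coordinates. A triangle with $(1,0)$ and $(1,H)$ among its outer normals has $\sigma>H$, whereas the standard triangle has $\sigma=3$. We ask how much of the excess survives the best choice of coordinates. That is, we study
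$$\sigma^*(P)=\min\{\sigma(Q)\mid Q\text{ has the same face lattice as }P\}. \tag{2}$$

Earlier work concerns the case of no excess at all. A simple polytope $Q$ with $m$ facets has $\sigma(Q)=m$ exactly when its toric variety is smooth; in general the additional inequalities correspond to the essential divisors (Bouvier and Gonzalez-Sprinberg [2]). Let $C^*(m,n)$ be the dual of the cyclic $n$-polytope with $m$ vertices. In our notation, Gretenkort, Kleinschmidt and Sturmfels [7] proved that $\sigma^*(C^*(m,n))>m$ if $m\ge n+3\ge7$. Delaunay [4] proved that $\sigma^*>m$ for simple 3-polytopes without triangles and quadrangles. Davis and Januszkiewicz [3] obtained an obstruction for $C^*(m,n)$ by reducing the facet normals modulo 2. Applied to all pairs of facets, their argument gives a lower bound of order $m^2$ for fixed $n\ge4$. We know of no stronger bound in the literature.

In Section 2 we show that
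$$\sigma^*(C^*(m,n))\ge (m/n)^{n/10}\qquad(m,n\text{ even},\ m\ge2n\ge8). \tag{3}$$
Thus one combinatorial type with $2n$ facets requires $2^{n/10}$ inequalities in all of its realizations. We also show that in fixed dimension every simple dual neighborly polytope needs at least a constant times $m^{\lfloor n/2\rfloor}$ inequalities.

In Section 3 we prove that if $P$ is simple, has $f$ vertices, and is given by integral data of absolute value at most $H$, where $H\ge2$, then
$$\sigma^*(P)\le f\,(n\log H)^{cn} \tag{4}$$
for an absolute constant $c$. So in fixed dimension every simple polytope has a realization whose minimal t.d.i. system has polynomially many inequalities in the length of the original data. Together these bounds determine $\sigma^*(C^*(m,n))$ up to a polylogarithmic factor if $n$ is fixed, and up to a constant factor in the exponent if $m\ge n^2\ge16$.

## 2. LOWER BOUNDS

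As in [3] we reduce modulo 2, but we reduce the directions of faces. For a nonempty face $F$ of $P$, let $L(F)$ be the lattice of integral vectors parallel to $F$, and let $V(F)\subseteq\mathbb F_2^n$ be its image modulo 2. Since $L(F)$ is a direct summand of $\mathbb Z^n$, we have $\dim V(F)=\dim F$. An inequality is *tight* on $F$ if all points of $F$ satisfy it with equality.

PROPOSITION 1. *Let $Ax\le b$ be a t.d.i. system determining $P$, let $F$ be a nonempty face, and let $\varphi\in\mathbb F_2^n\setminus V(F)$. Then some inequality of the system is tight on $F$, but not on any face $G$ with $\varphi\in V(G)$.*

*Proof.* As $L(F)$ is a direct summand, there is an integral row vector $w$ which vanishes on $L(F)$ and has $w\varphi=1$ modulo 2. Add to $w$ a large even multiple of an integral vector in the relative interior of the normal cone of $F$. Then $w\varphi$ is unchanged, and $wx$ attains its maximum over $P$ on all of $F$.

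Let $y$ be an integral optimum solution of (1). By complementary slackness, $y$ uses only inequalities tight on $F$. Since $yA\varphi=1$ modulo 2, one of these has a left hand side $a$ with $a\varphi=1$ modulo 2. If this inequality is tight on $G$, then $a$ vanishes on $L(G)$, and hence $\varphi\notin V(G)$. ∎

To apply this to $C^*(m,n)$, we find many vertices at which many two-dimensional faces have a common direction modulo 2.

THEOREM 2. *Let $m\ge 2n\ge8$, and put $k=\lfloor n/2\rfloor$ and $M=k+\lfloor (m-n)/2\rfloor$. Then each polytope $P$ with the face lattice of $C^*(m,n)$ satisfies*
$$\sigma(P)\ge (M/k)^{k/5}. \tag{5}$$
*In particular, (3) holds.*

*Proof.* Let $E_1,\dots,E_m$ be the facets of $P$, in the order of the moment curve. For $S\subseteq\{1,\dots,M\}$ with $|S|\le k$, let $F_S$ be the intersection of $P$ with the facets $E_{2i-1}$ and $E_{2i}$ for $i\in S$, and also with $E_m$ if $n$ is odd. By Gale's evenness condition $F_S$ is nonempty. As $P$ is simple, $\dim F_S=2(k-|S|)$.

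If $|S|=k$, then $F_S$ is a vertex, and the spaces $V(F_{S-i})$, for $i\in S$, are planes. For nonzero $\varphi$ let $t_\varphi(S)$ be the number of $i\in S$ with $\varphi\in V(F_{S-i})$. Let $t(S)=\max_\varphi t_\varphi(S)$, and let $\bar t$ be the average of $t(S)$ over all $k$-sets $S$. We first show that
$$\bar t\ge k/5. \tag{6}$$

Consider all triples $(S,i,j)$ with $|S|=k$ and with $i,j$ distinct elements of $S$. Let $\mu$ be the average, over these triples, of the number of nonzero vectors in $V(F_{S-i})\cap V(F_{S-j})$.

Fix $S$. A plane has three nonzero vectors, so $\sum_\varphi t_\varphi(S)=3k$. The $k(k-1)$ triples with this $S$ therefore contribute
$$\sum_\varphi t_\varphi(S)\bigl(t_\varphi(S)-1\bigr)\le 3k\bigl(t(S)-1\bigr).$$

Next fix instead the set $T=S-i-j$, and put $r=M-k+2$. The $r$ planes $V(F_{T+i})$, for $i\notin T$, lie in the four-dimensional space $V(F_T)$, which has 15 nonzero vectors. Let $r_\varphi$ be the number of $i\notin T$ with $\varphi\in V(F_{T+i})$. Then $\sum_\varphi r_\varphi=3r$. By the Cauchy–Schwarz inequality, the $r(r-1)$ triples with this $T$ contribute
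$$\sum_\varphi r_\varphi(r_\varphi-1)\ge \frac{(3r)^2}{15}-3r=\frac{3r(r-5)}5 .$$
The two counts give
$$\frac{3(\bar t-1)}{k-1}\ \ge\ \mu\ \ge\ \frac35\Bigl(1-\frac4{r-1}\Bigr). \tag{7}$$
Since $M\ge2k$, we have $r\ge k$. So (7) yields $\bar t\ge1+\frac{k-1}5-\frac45$, which is (6).

Now consider the minimal t.d.i. system of $P$. For each $k$-set $S$ choose a vector $\varphi$ attaining $t(S)$, and let
$$X=\{i\in S\mid \varphi\in V(F_{S-i})\}.$$
By Proposition 1 there is an inequality $h_S$ in the system which is tight on $F_S$ but on no $F_{S-i}$ with $i\in X$.

Suppose that $h_S$ is also tight on the vertex $F_{S'}$. Then it is tight on the smallest face containing both vertices, which is $F_{S\cap S'}$. This face contains $F_{S-i}$ for each $i\in S\setminus S'$. Hence $X\subseteq S'$. So the number $N_S$ of $k$-sets $S'$ for which $h_S$ is tight on $F_{S'}$ satisfies
$$N_S\le\binom{M-t(S)}{k-t(S)}\le\binom Mk\Bigl(\frac kM\Bigr)^{t(S)}. \tag{8}$$
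The inequality $h_S$ has been chosen for at most $N_S$ sets. Therefore
$$\sigma(P)\ \ge\ \sum_S\frac1{N_S}\ \ge\ \binom Mk^{-1}\sum_S\Bigl(\frac Mk\Bigr)^{t(S)}\ \ge\ \Bigl(\frac Mk\Bigr)^{\bar t}, \tag{9}$$
where the last step follows from convexity. Together with (6) this proves (5). ∎

In fixed dimension the exponent $k/5$ can be raised to $k$, and only neighborliness is needed.

THEOREM 3. *For each $n$ there is a constant $c_n>0$ with the following property. If $P$ is a simple $n$-polytope with $m$ facets, any $k$ of which have a common point $(1\le k\le n)$, then $\sigma(P)\ge c_nm^k$.*

*Proof.* For a set $S$ of at most $k$ facets, let $F_S$ now be their intersection, so that $\dim F_S=n-|S|$. Color each $(k-1)$-set $T$ with the subspace $V(F_T)$. There are at most $2^{n^2}$ colors. Call a $k$-set *homogeneous* if all its $(k-1)$-subsets have the same color.

By Ramsey's theorem there is a number $q\ge n$, depending only on $n$, such that any $q$ facets include a homogeneous set. We may assume $m\ge q$, since smaller $m$ are covered by decreasing $c_n$. Double counting then gives at least $\binom mk/\binom qk$ homogeneous sets.

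Let $S$ be homogeneous, with common color $V$. Since $\dim V=n-k+1$, there is a vector $\varphi\in V\setminus V(F_S)$. Proposition 1 gives an inequality of the minimal t.d.i. system which is tight on $F_S$ but on no $F_{S-i}$ with $i\in S$. As $P$ is simple, each face properly containing $F_S$ contains some $F_{S-i}$. So this inequality determines exactly the face $F_S$. Different homogeneous sets therefore give different inequalities. ∎

Both proofs work with any prime $p$ in place of 2. Proposition 1 then requires only that (1) always have an optimum solution with denominators prime to $p$. In Theorem 2 one counts one-dimensional subspaces, of which a plane has $p+1$ and a four-dimensional space has $(p+1)(p^2+1)$. The exponent becomes $k/(p^2+1)$. Taking $p=3$, we see that $(M/k)^{k/10}$ inequalities with integral left hand sides are needed even if we ask only for dyadic optimum solutions, as do Abdi, Cornuéjols, Guenin and Tunçel [1].

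## 3. AN UPPER BOUND FOR SIMPLE POLYTOPES

We prove (4) by two random choices. First the facet normals are perturbed, so that the normal cones of the edges get small bases. Then the lattice of objective functions is refined, so that the normal cones of the vertices get small bases too. The second step borrows the averaging over good lattice points of Korobov and Hlawka (see Niederreiter [11]). In the plane, a related average was found by Yao and Knuth [13].

We use the flatness theorem in the form given by Kannan and Lovász [10]. It states that there is an absolute constant $c_0\ge1$ such that, if a convex body in $\mathbb R^n$ contains no point of a lattice $\Lambda$, then some nonzero vector of the dual lattice varies by at most $c_0n^2$ on the body. Put
$$\gamma=4c_0n^2,\qquad |z|=\max_i|z_i|,\qquad \rho(z)=\prod_{i=1}^n\max\{1,|z_i|\}.$$
Call a nonzero vector $y\ge0$ in $\Lambda$ *minimal* if $\Lambda$ contains no vector $y'$ with $0\le y'\le y$ other than $0$ and $y$. The minimal vectors form the minimal basis of the nonnegative orthant with respect to $\Lambda$.

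PROPOSITION 4. *Let the lattice $\Lambda$ contain $\mathbb Z^n$ with index $D$, and let $\Gamma\subseteq\mathbb Z^n$ be its dual. Then the number of minimal vectors with all components positive is at most*
$$2(4\gamma)^n\,D\sum_{z\in\Gamma,\ 0<|z|\le\gamma D}\frac1{\rho(z)}. \tag{10}$$

*Proof.* The components of such a vector lie between $1/D$ and $1$. As in Hayes and Larman [9], we cover this range by the boxes
$$J_s=\{y\mid \tfrac12s_i<y_i\le s_i\text{ for all }i\},$$
where each $s_i$ is a power of 2 with $1/D\le s_i\le1$. Let $\Gamma_s$ be the set of nonzero $z\in\Gamma$ with $s_i|z_i|\le\gamma$ for all $i$.

Suppose that $J_s$ contains a minimal vector. Then the box $\frac14s\le y\le\frac12s$ contains no point of $\Lambda$. By the flatness theorem, $\Gamma_s$ is nonempty.

To count the lattice points in $J_s$, consider the nonnegative function
$$\psi(y)=\prod_{i=1}^n\Bigl(\frac{\sin(\pi y_i/s_i)}{\pi y_i/s_i}\Bigr)^2 ,$$
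whose Fourier transform is $\hat\psi(z)=\prod_i s_i\max\{0,1-s_i|z_i|\}$. If $y_0$ is the center of $J_s$, then $\psi(y-y_0)\ge(8/\pi^2)^n\ge2^{-n}$ for $y\in J_s$. Poisson summation gives
$$|\Lambda\cap J_s|\le2^n\sum_{y\in\Lambda}\psi(y-y_0)\le2^nD\sum_{z\in\Gamma}\hat\psi(z)\le 2^nD\,s_1\cdots s_n\,(1+|\Gamma_s|). \tag{11}$$
Hence each box $J_s$ contains at most $2^{n+1}Ds_1\cdots s_n|\Gamma_s|$ minimal vectors.

Finally, if $z\in\Gamma_s$, then $|z|\le\gamma D$ and $s_i\le\gamma/\max\{1,|z_i|\}$ for all $i$. So for fixed $z$ the sum of $s_1\cdots s_n$ over all $s$ with $z\in\Gamma_s$ is at most $(2\gamma)^n/\rho(z)$. Summing over $z$ gives (10). ∎

For an integral $(n-1)\times n$ matrix $B$, let $\delta(B)$ be the greatest common divisor of its subdeterminants of order $n-1$. If the rows are independent, this is the index of the lattice they generate in the lattice of all integral vectors in their span. The treatment of large primes in the next proof is a case of Ekedahl's sieve [5].

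PROPOSITION 5. *Let $R\ge2$ be an integer. Let the entries of the $(n-1)\times n$ matrix $B$ be chosen independently, each uniformly from $nR^2$ consecutive integers of absolute value at most $U$. Then there is an exceptional event, of probability at most*
$$n\Bigl(\frac3R+\frac{1+n\log(nU)}{R^2}\Bigr), \tag{12}$$
*whose complement contributes at most $(3+3\ln R)^n$ to the expectation of $\delta(B)$.*

*Proof.* Let $\Lambda_j$ be the lattice of integral vectors in the span of the first $j$ rows. Let $d_j$ be the largest integer dividing the image of the $j$th row in the free group $\mathbb Z^n/\Lambda_{j-1}$, with $d_j=0$ if this image is zero. Then $\delta(B)=d_1\cdots d_{n-1}$. The exceptional event is that some $d_j$ lies outside $\{1,\dots,R\}$.

Fix the first $j-1$ rows, and let $1\le t\le R^2$. The $j$th row lies in a given residue class modulo $t\mathbb Z^n$ with probability at most $(1+1/n)^nt^{-n}<3t^{-n}$. As $\Lambda_{j-1}$ has rank at most $n-2$, at most $t^{n-2}$ classes make $d_j$ divisible by $t$. Hence
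$$\Pr(t\text{ divides }d_j)\le3/t^2. \tag{13}$$
So the values $1,\dots,R$ contribute at most $3+3\ln R$ to the conditional expectation of $d_j$. Taking the rows in turn proves the bound on the expectation.

In the exceptional event, some $d_j$ has either a divisor $t$ with $R<t\le R^2$, or a prime divisor greater than $R^2$. By (13), the first case has probability at most $3n/R$.

In the second case the rows of $B$ are dependent modulo a prime greater than $R^2$. Let $B_{i,j}$ be the upper left $i\times j$ submatrix of $B$. Take the least $j$ such that the rows of $B_{j,j+1}$ are dependent modulo some prime $p>R^2$. Then $p$ divides $\det B_{j,j}$, while $B_{j-1,j}$ has rank $j-1$ modulo $p$.

We bound the probability of this for a given $j$. The determinant of $B_{j,j}$ is a nonzero polynomial of degree $j$ in the entries, so it vanishes with probability at most $j/(nR^2)\le1/R^2$. Otherwise it has at most $n\log(nU)$ prime divisors. Fix all entries except the one in position $(j,j+1)$, and let $p>R^2$ be one of these primes for which $B_{j-1,j}$ has rank $j-1$. Modulo $p$, the last row of $B_{j,j}$ is a unique combination of the other rows. The rows of $B_{j,j+1}$ are therefore dependent for only one residue of the remaining entry, and this has probability at most $1/R^2$. Summing over $p$ and $j$ gives (12). ∎

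THEOREM 6. *There is an absolute constant $c$ with the following property. Let $P=\{x\mid Ax\le b\}$ be a simple $n$-polytope with $f$ vertices, where $A$ and $b$ are integral with entries of absolute value at most $H$, and $H\ge2$. Then $\sigma^*(P)\le f\,(n\log H)^{cn}$.*

*Proof.* We may assume that $Ax\le b$ has one inequality for each facet. There are at most $(2H+1)^{n+1}$ inequalities, so $f\le(2H+1)^{n(n+1)}$. All constants implied by $O$ below are absolute.

Put $K=((n+1)(H+1))^{n+2}$. Changing the entries of $A$ by at most $1/K$ does not change the face lattice. Indeed, each subdeterminant of $(A,b)$ changes by less than 1, so the nonzero ones keep their signs. By Cramer's rule, each vertex of $P$ gives a vertex of the new polyhedron at which the same $n$ inequalities, and no others, are tight. All $n$ edges at such a vertex lead to vertices of the same kind. By connectivity there are no further vertices and no unbounded edges.

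We first perturb the normals. Let $R=16n^2fK^2$ and $N=nR^2$. Let $A'$ arise from $KNA$ by adding to each entry, independently, a uniformly chosen element of $\{1,\dots,N\}$. Then
$$Q=\{x\mid A'x\le KNb\}$$
has the face lattice of $P$. The entries of $A'$ are bounded by $U=2KNH$, and $nU\le R^3$.

For a vertex $v$, let $B_v$ be the square matrix of the rows of $A'$ that are tight at $v$. Let $\delta_i(v)$ be the value of $\delta$ for $B_v$ without its $i$th row. Apply Proposition 5 to these $nf$ matrices. Since $1+3n\log R\le R$, the bound (12) is at most $4n/R\le1/(4nf)$. So with probability at least $3/4$ no exceptional event occurs. Hence we can fix $A'$ such that
$$\sum_v\sum_{i=1}^n\delta_i(v)\le\tfrac43\,nf\,(3+3\ln R)^n. \tag{14}$$

Secondly, we refine the lattice. Put $\Delta_v=|\det B_v|$ and $\Delta=R^{3n}$, so that $\Delta_v\le\Delta$. Choose a prime $p$ between $4f(3\Delta)^n$ and $8f(3\Delta)^n$. Choose a row vector $u\in\{0,\dots,p-1\}^n$ uniformly, and put
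$$W=\mathbb Z^n+\mathbb Z\,u/p .$$
If the rows of the matrix $T$ form a basis of $W$, then the integral objective functions on $TQ$ correspond to the objective functions in $W$ on $Q$. Writing the latter as $yB_v$, we see that $\sigma(TQ)$ is at most the total number of minimal vectors of the lattices
$$\Lambda_v=\{y\mid yB_v\in W\}.$$
If $u\ne0$, then $\Lambda_v$ contains $\mathbb Z^n$ with index $p\Delta_v$, and its dual is
$$\Gamma_v=\{B_vx\mid x\in\mathbb Z^n,\ ux\equiv0\pmod p\}. \tag{15}$$

Call $u$ *good* if no $\Gamma_v$, as defined by (15), contains a vector $z$ with $0<|z|\le\Delta_v$. A vector $z=B_vx$ of this size has $x\not\equiv0$ modulo $p$, and so lies in $\Gamma_v$ with probability $1/p$. Hence $u$ is good with probability at least $1-f(3\Delta)^n/p\ge3/4$.

Fix $v$, and write $\delta_i=\delta_i(v)$ and $g_i=\Delta_v/\delta_i$. Let $x_i$ be the $i$th column of the adjugate of $B_v$, divided by $\delta_i$. This is an integral vector with relatively prime components, and $B_vx_i=\pm g_ie_i$, where $e_i$ is the $i$th unit vector. Thus
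$$B_v\mathbb Z^n\cap\mathbb Re_i=\mathbb Z\,g_ie_i. \tag{16}$$

Let $u$ be good. Since $g_i\le\Delta_v$, we have $ux_i\not\equiv0$ modulo $p$, and in particular $u\neq0$. It follows that each $w\in W$ with $wx_i=0$ is integral. So $\Lambda_v$ has exactly $\delta_i$ vectors $y$ with $y_i=0$ and all components in $[0,1)$. Any other minimal vector with $y_i=0$ is a unit vector. Hence at most $n\sum_i\delta_i$ minimal vectors have a zero component.

Put $Z=\gamma p\Delta$. By Proposition 4, the number of remaining minimal vectors is at most $2(4\gamma)^nY_v$ if $u$ is good, where
$$Y_v=p\Delta_v\sum_{z\in\Gamma_v,\ \Delta_v<|z|\le Z}\frac1{\rho(z)}. \tag{17}$$
We estimate the expectation of $Y_v$ over all $u$. Put $\lambda=3+2\ln Z$, so that the sum of $1/\max\{1,|t|\}$ over the integers $t$ with $|t|\le Z$ is at most $\lambda$.

Consider first the vectors $z=B_vx$ with $x\not\equiv0$ modulo $p$. Each lies in $\Gamma_v$ with probability $1/p$. Fix an index $i$, and fix the components of $z$ other than $z_i$. By (16), $z_i$ is confined to one residue class modulo $g_i$. As $g_i\le\Delta_v$, the sum of $1/|z_i|$ over the values in this class with $\Delta_v<|z_i|\le Z$ is at most $\lambda/g_i$. Summing over the other components and over $i$, we find that these vectors contribute at most
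$$\Delta_v\sum_i\lambda^n/g_i=\lambda^n\sum_i\delta_i$$
to the expectation of $Y_v$.

The other vectors have the form $z=pz'$ with $z'\in B_v\mathbb Z^n$. By (16), those with one nonzero component contribute at most $\Delta_v\sum_i\lambda/g_i=\lambda\sum_i\delta_i$. Those with at least two nonzero components have $\rho(z)\ge p^2\rho(z')$, and contribute at most $\Delta_v\lambda^n/p\le\lambda^n$.

So the expectation of $Y_v$ is at most $3\lambda^n\sum_i\delta_i(v)$. Since $u$ is good with probability at least $3/4$, some good $u$ has $\sum_vY_v\le4\lambda^n\sum_v\sum_i\delta_i(v)$. For this $u$,
$$\sigma^*(P)\le\sigma(TQ)\le\bigl(n+8(4\gamma\lambda)^n\bigr)\sum_v\sum_{i=1}^n\delta_i(v). \tag{18}$$
Finally, $\log R=O(n^2\log H)$ and $\lambda=O(n^2\log R)$. So (14) and (18) give the theorem. ∎

COROLLARY 7. *For each fixed $n\ge2$ there are positive constants $c_n$ and $c_n'$ such that, for all $m>n$,*
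$$c_n\,m^{\lfloor n/2\rfloor}\ \le\ \sigma^*(C^*(m,n))\ \le\ m^{\lfloor n/2\rfloor}(\log m)^{c_n'}. \tag{19}$$
*Moreover, there are absolute constants $\alpha,\beta>0$ such that*
$$m^{\alpha n}\le\sigma^*(C^*(m,n))\le m^{\beta n}\qquad\text{whenever } m\ge n^2\ge16. \tag{20}$$

*Proof.* The polar of the convex hull of the points $(t,t^2,\dots,t^n)$, for $t=1,\dots,m$, taken about their centroid, has integral data bounded by $m^{n+1}$. It is simple and has at most $2m^{\lfloor n/2\rfloor}$ vertices. So Theorem 6 gives both upper bounds.

Any $\lfloor n/2\rfloor$ facets of $C^*(m,n)$ meet, so Theorem 3 gives the lower bound in (19). The lower bound in (20) follows from Theorem 2, where $M/k\ge(m-1)/n\ge m^{1/3}$. ∎

We do not know whether the logarithmic factor in (19) is needed. For even $n\ge4$ and $m=2n$, our results leave $\sigma^*(C^*(m,n))$ between $2^{n/10}$ and $n^{O(n)}$. The proof of Theorem 2 depends on the pairs of facets supplied by Gale's condition, and it remains open whether an exponential bound holds for all simple dual neighborly $n$-polytopes with $2n$ facets.
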